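# A Short Convergence Proof for the ℓ₁ Elastic Interior-Point Method for Mathematical Programs with Complementarity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of global convergence for the elastic interior-point method in the 2009 report of Coulibaly and Orban, under their assumptions on preconditioners and tolerances. A small relative correction of the multipliers removes the preconditioner from the stopping test, and one passage to the limit then covers all cases. If the penalty parameter stays bounded, limit points are strongly stationary. Otherwise, they are stationary for the ℓ₁ infeasibility measure. The report also asserts that divergence of the penalty parameter caused by large multipliers certifies failure of the MPCC-MFCQ. We disprove this with an example in two variables. We then prove it with the size test applied to the MPCC multipliers and the MPCC-MFCQ taken in the sense of Scheel and Scholtes.

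## 1. Introduction

This paper concerns the problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c_{\mathcal E}(x)=0,\quad c_{\mathcal I}(x)\ge0,\quad \min\{x_1,x_2\}=0,\tag{MPCC}$$

where $x=(x_0,x_1,x_2)$ with $x_1,x_2\in\mathbb R^p$ and the minimum is componentwise. Coulibaly and Orban (2009), hereafter CO, move all constraints into an ℓ₁ penalty, smooth the penalty with elastic variables, and apply a primal-dual interior-point method. Their main result is a global convergence theorem in three parts, which they number Theorems 4.1–4.3.

1. If the penalty parameter is increased finitely often, the elastic variables and multipliers are bounded and limit points are strongly stationary.
2. If it is increased infinitely often, the multipliers are unbounded and limit points are stationary for the ℓ₁ infeasibility measure.
3. If those increases are due to a test on the size of the multipliers, limit points are feasible and violate the MPCC-MFCQ.

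The inner iterations stop on a test in a preconditioned norm that degenerates as the barrier parameter vanishes. CO convert this test into a Euclidean bound by a lemma of Gould et al. (2003), at the cost of a factor that grows with the penalty parameter. They then argue twice by contradiction and take three limits under three different scalings. They also need a separate theorem on KKT points of the elastic problem, and Motzkin's theorem.

We avoid comparing norms. The linear system that defines the preconditioned norm also supplies a correction of the multipliers. After this correction, the stationarity equations for the elastic variables hold exactly, and the remaining residual tends to zero whatever the penalty parameter does. The theorem then follows from a single limit. The argument uses no external result, no second derivatives and no global bounds on derivatives.

We obtain parts 1 and 2 in full, with the algorithm read as explained in §3. **Part 3 is false as stated**, so we prove a corrected version.

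Sections 2 and 3 recall the elastic problem and the algorithm. The whole convergence proof is in §4. In §5, we give the counterexample and describe the feasible limit points of the unmodified algorithm. We close with a discussion in §6.

### 1.1. Related Research

The closest work is CO and the analysis of Gould et al. (2003, 2010) for general nonlinear programs. The report of CO was revised in 2011 and later published. The revised abstract speaks of isolating the degeneracy due to complementarity, so our correction of part 3 may overlap with that version, whose text we have not seen. All our statements about CO refer to the 2009 report.

Our correction is the dual part of a Newton-like step. It is classical that a step that is short in the local norm yields positive multipliers (Nesterov and Nemirovskii, 1994; Boyd and Vandenberghe, 2004, Chapter 11). Hinder and Ye (2018) use such a step to produce approximate Fritz John points under nonconvex constraints. Our contribution is to use it in place of the norm comparison. Division by the penalty parameter and the multiplier map (2.4) both appear in CO.

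De Marchi and Themelis (2025) study a related penalty-barrier method that eliminates the elastic variables and uses no preconditioned norm. Attraction of penalty methods to C-stationary points, which underlies §5, is known from Hu and Ralph (2004), Leyffer et al. (2006) and Anitescu et al. (2007).

### 1.2. Notation

We write $X=\operatorname{diag}(x)$, and similarly for other vectors. The vector of ones is $e$, the norm $\|\cdot\|$ is Euclidean, and $a^-=\max\{0,-a\}$ componentwise. The Jacobians of $c_{\mathcal E}$ and $c_{\mathcal I}$ are $J_{\mathcal E}$ and $J_{\mathcal I}$. We omit arguments and the iteration index $k$ when no confusion can arise.

### 1.3. Assumptions and Basic Results

We assume throughout that $f$, $c_{\mathcal E}$ and $c_{\mathcal I}$ are continuously differentiable on $\mathbb R^n$. For a feasible $x$, a scalar $\alpha\ge0$ and a vector $\xi=(\lambda_{\mathcal E},\lambda_{\mathcal I},z_1,z_2)$, consider

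$$\alpha\nabla f(x)=J_{\mathcal E}(x)^T\lambda_{\mathcal E}+J_{\mathcal I}(x)^T\lambda_{\mathcal I}+(0,z_1,z_2),\tag{1.1a}$$

$$\lambda_{\mathcal I}\ge0,\qquad C_{\mathcal I}(x)\lambda_{\mathcal I}=0,\qquad X_1z_1=X_2z_2=0.\tag{1.1b}$$

An index $j$ is *biactive* if $x_{1j}=x_{2j}=0$. The point $x$ is *weakly stationary* if (1.1) has a solution with $\alpha=1$. It is *C-stationary* if such a solution has $z_{1j}z_{2j}\ge0$ for all biactive $j$. It is *strongly stationary* if such a solution has $z_{1j},z_{2j}\ge0$ for all biactive $j$.

Following Scheel and Scholtes (2000), the *MPCC-MFCQ* at $x$ consists of two requirements. The gradients of $c_{\mathcal E}$ and of the vanishing components of $x_1$ and $x_2$ are linearly independent. Moreover, some $d$ orthogonal to all of them satisfies $\nabla c_i(x)^Td>0$ for every active $i\in\mathcal I$.

A *certificate of degeneracy* is a solution $\xi\ne0$ of (1.1) with $\alpha=0$. None exists under the MPCC-MFCQ: multiplying (1.1a) by $d$ gives $\lambda_{\mathcal I}=0$, and linear independence then gives $\xi=0$.

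CO give the name MPCC-MFCQ to the usual Mangasarian–Fromovitz condition for the system $c_{\mathcal E}=0$, $(c_{\mathcal I},x_1,x_2)\ge0$. We call that condition the *relaxed MFCQ*. The distinction plays no role in parts 1 and 2.

## 2. The Elastic Problem

Collect the constraint functions in

$$g(x)=\big(c_{\mathcal E}(x),\ c_{\mathcal I}(x),\ x_1,\ x_2,\ X_1x_2\big)\in\mathbb R^m,$$

with Jacobian $J(x)$. We label the five blocks of a vector in $\mathbb R^m$ by $\mathcal E,\mathcal I,1,2,3$. Let $e^0$ have ones in the equality blocks $\mathcal E$ and $3$, and zeros elsewhere. For a penalty parameter $\nu>0$, the elastic problem of CO is

$$\underset{x,s}{\text{minimize}}\ f(x)+\nu\psi(x,s)\quad\text{subject to}\quad g(x)+s\ge0,\quad s\ge0,\tag{2.1}$$

where $\psi(x,s)=(e^0)^Tg(x)+(e+e^0)^Ts$. For fixed $x$, the best choice of $s$ is $g(x)^-$. The corresponding value of $\psi$ is the ℓ₁ infeasibility measure

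$$\vartheta(x)=\|c_{\mathcal E}(x)\|_1+\|c_{\mathcal I}(x)^-\|_1+\|x_1^-\|_1+\|x_2^-\|_1+\|X_1x_2\|_1 .$$

With multipliers $y$ and $u$ for the two groups of constraints, the gradient of the Lagrangian of (2.1) is

$$r=\begin{bmatrix}r_x\\ r_s\end{bmatrix}=\begin{bmatrix}\nabla f-J^T(y-\nu e^0)\\ \nu(e+e^0)-y-u\end{bmatrix}.\tag{2.2}$$

If the objective is replaced by $\alpha f+\psi$ with $\alpha\ge0$, the KKT conditions are

$$\begin{gathered}\alpha\nabla f=J^T(y-e^0),\qquad y+u=e+e^0,\\ (G+S)y=0,\qquad Su=0,\qquad (g+s,\,s,\,y,\,u)\ge0.\end{gathered}\tag{2.3}$$

As in CO, $(x,s)$ is *stationary for the infeasibility measure* if (2.3) holds with $\alpha=0$ for some $(y,u)$.

Finally, for $\lambda\in\mathbb R^m$, define

$$\Pi(x)\lambda=\big(\lambda_{\mathcal E},\ \lambda_{\mathcal I},\ \lambda_1+X_2\lambda_3,\ \lambda_2+X_1\lambda_3\big).\tag{2.4}$$

By the product rule, $J(x)^T\lambda$ is the right-hand side of (1.1a) for $\xi=\Pi(x)\lambda$.

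## 3. Primal-Dual Interior-Point Framework

Given a symmetric $n\times n$ matrix $P$, let

$$\Theta=Y(G+S)^{-1},\qquad K=\begin{bmatrix}P+J^T\Theta J&J^T\Theta\\ \Theta J&\Theta+US^{-1}\end{bmatrix}.$$

The matrix $P$ is chosen so that $K$ is positive definite, but may itself be indefinite.

---

**Algorithm 3.1** (Outer iteration of CO)

**Step 0.** Choose $\nu^0,\mu^0,\kappa_\nu,\tau_2>0$, $\tau_1>1$ and $\gamma\in(0,1)$. Choose tolerance functions $\epsilon^{\rm D},\epsilon^{\rm C},\epsilon^{\rm U}$ and sequences $\eta_1^k,\eta_2^k\to0$. Set $k=0$.

**Step 1.** With $(\nu,\mu)=(\nu^k,\mu^k)$, find $P^k$ and $(x^k,s^k,y^k,u^k)$ satisfying

$$(r^TK^{-1}r)^{1/2}\le\epsilon^{\rm D}(\mu),\tag{3.1a}$$

$$\|(G+S)y-\mu e\|\le\epsilon^{\rm C}(\mu),\qquad\|Su-\mu e\|\le\epsilon^{\rm U}(\mu),\tag{3.1b}$$

$$(g+s,\,s,\,y,\,u)>0,\tag{3.1c}$$

$$y,\,u\le\nu(e+e^0)+\kappa_\nu e.\tag{3.1d}$$

**Step 2.** Set $\nu^{k+1}=\max\{\tau_1\nu^k,\nu^k+\tau_2\}$ if

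$$\max\{\|c_{\mathcal I}^-\|,\|x_1^-\|,\|x_2^-\|\}>\eta_1^k\quad\text{or}\quad\max\{\|c_{\mathcal E}\|,\|X_1x_2\|\}>\eta_2^k,\tag{3.2}$$

or, optionally, if

$$\|y^k-\nu^ke^0\|>\gamma\nu^k.\tag{3.3}$$

Otherwise set $\nu^{k+1}=\nu^k$. Choose $\mu^{k+1}\in(0,\mu^k]$ so that $\mu^k\to0$, increase $k$, and return to Step 1.

---

CO give the output of Step 1 the index $k+1$, a shift that affects none of our conclusions. We have also corrected two misprints. Their display of $\Theta$ shows only three of its five blocks. Their rule (4.1) has minima where (3.2) has maxima. With minima, one satisfied block would hide the violation of another, whereas their proof uses the rule to control every block. Remark 4.1 covers the rule as printed when (3.3) is in use.

## 4. Global Convergence

We consider an infinite run of Algorithm 3.1 under the following assumptions.

**Assumption 4.1.** *The matrices $P^k$ are uniformly bounded, and the smallest eigenvalues of the matrices $K^k$ are bounded away from zero.*

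**Assumption 4.2.** *For some $\kappa_c\in(0,1)$, both $\epsilon^{\rm C}(\mu^k)$ and $\epsilon^{\rm U}(\mu^k)$ are at most $\kappa_c\mu^k$. Moreover, $\epsilon^{\rm D}(\mu^k)=o(\sqrt{\mu^k})$.*

These are Assumptions 4.2 and 4.3 of CO. They write the last condition as $\epsilon^{\rm D}(\mu)\le\kappa_d\mu^{\gamma^k+1/2}$ and use $(\mu^k)^{\gamma^k}\to0$ in their equation (4.6).

**Lemma 4.1.** *Under Assumptions 4.1 and 4.2, there are vectors $\hat y=\hat y^k$ and $\hat u=\hat u^k$ such that, as $k\to\infty$ and for every $i$,*

$$\hat y+\hat u=\nu(e+e^0),\qquad\nabla f-J^T(\hat y-\nu e^0)\to0,\qquad\frac{\hat y_i}{y_i}\to1,\qquad\frac{\hat u_i}{u_i}\to1.\tag{4.1}$$

*For all large $k$, they satisfy*

$$0<\hat y_i(g_i+s_i)\le2\mu,\qquad0<\hat u_is_i\le2\mu.\tag{4.2}$$

*Proof.* Let $d=(d_x,d_s)$ solve $Kd=r$, and set

$$\Delta y=\Theta(Jd_x+d_s),\qquad\Delta u=US^{-1}d_s,\qquad\hat y=y+\Delta y,\qquad\hat u=u+\Delta u.$$

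The two block rows of $Kd=r$ read $Pd_x+J^T\Delta y=r_x$ and $\Delta y+\Delta u=r_s$. By (2.2), this means

$$\nabla f-J^T(\hat y-\nu e^0)=Pd_x,\qquad\hat y+\hat u=\nu(e+e^0).$$

By (3.1a) and Assumption 4.2, $d^TKd=r^TK^{-1}r=o(\mu)$. Assumption 4.1 then gives $\|d\|^2=o(\mu)$, so $Pd_x\to0$ and $d_x^TPd_x=o(\mu)$. Expanding $d^TKd$, we find

$$\sum_iy_i(g_i+s_i)\Big(\frac{\Delta y_i}{y_i}\Big)^2+\sum_iu_is_i\Big(\frac{\Delta u_i}{u_i}\Big)^2=d^TKd-d_x^TPd_x=o(\mu).$$

By (3.1b), the weights $y_i(g_i+s_i)$ and $u_is_i$ lie between $(1-\kappa_c)\mu$ and $(1+\kappa_c)\mu$. The lower bound gives $\Delta y_i/y_i\to0$ and $\Delta u_i/u_i\to0$, which completes (4.1). Since $1+\kappa_c<2$, (4.2) follows. □

We can now prove the main result.

**Theorem 4.1.** *Let Assumptions 4.1 and 4.2 hold.*

1. *If $\nu^k$ is increased finitely often, then $\{y^k\}$ and $\{u^k\}$ are bounded, $s^k\to0$, and every limit point of $\{x^k\}$ is strongly stationary for (MPCC).*
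2. *If $\nu^k$ is increased infinitely often, then $\|(y^k,u^k)\|\to\infty$, and every limit point of $\{(x^k,s^k)\}$ is stationary for the infeasibility measure.*
3. *In the second case, let $x^k\to x^*$ along iterations at which (3.2) is false. Then $x^*$ is feasible. If these iterations also satisfy*
$$\|\Pi(x^k)(y^k-\nu^ke^0)\|>\gamma\nu^k,\tag{4.3}$$
*then a certificate of degeneracy exists at $x^*$, and the MPCC-MFCQ fails there.*

*Proof.* The sequence $\{\nu^k\}$ is eventually constant or tends to infinity, so $\alpha=\lim1/\nu^k$ exists. By (4.1), $(y+u)/\nu\to e+e^0$. Since $y,u>0$, this proves both claims on the size of the multipliers. Adding the two bounds in (4.2) gives, for large $k$,

$$0<s_i-g_i^-=\min\{s_i,\ g_i+s_i\}\le\frac{4\mu}{\hat y_i+\hat u_i}\le\frac{4\mu}{\nu}\to0.\tag{4.4}$$

Let $x^k\to x^*$ along a subsequence. By (4.4), $s^k\to s^*=g(x^*)^-$ along it. For large $k$, the entries of $(\hat y,\hat u)/\nu$ lie in $[0,2]$, so we may assume that this vector converges to some $(\bar y,\bar u)$. Dividing (4.2) and the first two relations of (4.1) by $\nu$ and taking limits shows that $(x^*,s^*,\bar y,\bar u)$ satisfies (2.3). When $\alpha=0$, this is part 2.

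Suppose that $x^*$ is feasible, so that $s^*=0$. Put $\lambda=\bar y-e^0$ and $\xi=\Pi(x^*)\lambda$. In blocks $\mathcal I$, $1$ and $2$, the vector $\lambda$ equals $\bar y$, so it is nonnegative and complementary to $g(x^*)$. Hence

$$X_1^*z_1=X_1^*\lambda_1+X_1^*X_2^*\lambda_3=0,$$

and likewise $X_2^*z_2=0$. Thus $(\alpha,\xi)$ satisfies (1.1). For biactive $j$, we also have $(z_{1j},z_{2j})=(\lambda_{1j},\lambda_{2j})\ge0$.

In part 1, (3.2) is false for all large $k$, so $\vartheta(x^k)\to0$. Therefore $s^k\to0$ by (4.4), and $x^*$ is feasible. Since $\alpha>0$, the multipliers $\xi/\alpha$ show that $x^*$ is strongly stationary.

In part 3, $\vartheta(x^k)\to0$ along the subsequence, so $x^*$ is feasible. By (4.1), $y/\nu$ has the same limit as $\hat y/\nu$, and (4.3) gives $\|\xi\|\ge\gamma$. Since $\alpha=0$, the vector $\xi$ is a certificate. □

The proof does not use (3.3), so it remains valid if Step 2 tests (4.3) instead. With that change, every limit of iterates at which $\nu^k$ is increased by the multiplier test alone is feasible and violates the MPCC-MFCQ. When $p=0$, the two tests coincide.

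**Remark 4.1.** If (3.3) is in use, part 1 holds whatever the form of (3.2). Indeed, eventually $|y_i-\nu e_i^0|\le\gamma\nu$ for all $i$. By (4.1), every $\hat u_i$, and every $\hat y_i$ in an equality block, is then at least $(1-\gamma)\nu-o(1)$. Now (4.2) gives $s\to0$, and $g_i+s_i\to0$ in the equality blocks. Hence $\vartheta(x^k)\to0$, which is all that the proof needs.

## 5. The Certificate of Degeneracy

Nothing in this section is needed for Theorem 4.1. We first show that (4.3) cannot be replaced by (3.3), which disproves Theorem 4.3 of CO.

**Example 5.1.** Consider

$$\underset{x\in\mathbb R^2}{\text{minimize}}\ -x_1-x_2\quad\text{subject to}\quad\min\{x_1,x_2\}=0.$$

Fix any $\gamma\in(0,1)$ and $0<\mu^0<1-\gamma$. Take $\tau_1=2$, $\tau_2=1$, $\mu^k=5^{-k}\mu^0$, $\eta_1^k=\eta_2^k=4^{1-k}$ and $P^k=I$. We construct a run with $\nu^k=2^k$, so that $\mu\nu<1-\gamma$ throughout.

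For $x=(t,t)$ with $t>0$, we have $g=(t,t,t^2)$. Let $s_i$ be the unique positive root of

$$\frac{\mu}{g_i+s_i}+\frac{\mu}{s_i}=\nu(1+e_i^0),$$

which depends continuously on $t$. Put $y_i=\mu/(g_i+s_i)$ and $u_i=\mu/s_i$. Then $r_s=0$, the residuals in (3.1b) vanish, and (3.1c)–(3.1d) hold. Both components of $r_x$ equal

$$h(t)=\nu t-1-y_1-ty_3 .$$

Since $y_1$ and $ty_3$ lie in $(0,\mu/t)$, we have $h(1/\nu)<0$ and $h(2/\nu)>1-\mu\nu>0$. Choose a root $t\in(1/\nu,2/\nu)$ of $h$. The resulting iterate solves the primal-dual system exactly.

From $u_i>y_i$ we get $u_i>1/2$, so $u_i/s_i=u_i^2/\mu>1/4$ and $K\succeq I/4$. The objective is linear, so all the assumptions of CO hold. Test (3.2) is false because $x>0$ and $t^2<4^{1-k}$. Test (3.3) is true because

$$\nu-y_3>\nu-\mu/t^2>\nu(1-\mu\nu)>\gamma\nu.$$

Thus $\nu$ doubles at every iteration because of (3.3) alone, and $x^k\to0$. Yet the gradients of $x_1$ and $x_2$ are linearly independent, so both the MPCC-MFCQ and the relaxed MFCQ hold at the origin. The origin is not strongly stationary either, since its only multipliers are $z_1=z_2=-1$.

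The example also locates the gap in the argument of CO. The scaled vector $(y-\nu e^0)/\nu$ tends to $(0,0,-1)$, which is nonzero but is mapped to zero by $\Pi(0)$.

The next example shows that the choice of constraint qualification matters as well.

**Example 5.2.** Minimize $-x_0$ over $\mathbb R^3$ subject to $x_1\ge x_0^2$, $x_2\ge1$ and $\min\{x_1,x_2\}=0$. The feasible points are $(0,0,x_2)$ with $x_2\ge1$. At each of them, the direction $(0,1,1)$ verifies the relaxed MFCQ, while the first row of (1.1a) forces $\alpha=0$. So no algorithm can return a feasible point that is weakly stationary or violates the relaxed MFCQ.

Lemma 4.1 also gives a valid alternative for the unmodified algorithm.

**Theorem 5.1.** *Let Assumptions 4.1 and 4.2 hold, and let $x^*$ be a feasible limit point of $\{x^k\}$ at which the MPCC-MFCQ holds. Then $x^*$ is weakly stationary. If $\nu^k\mu^k\to0$, it is C-stationary.*

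*Proof.* Work with large $k$ along a subsequence converging to $x^*$. Let $\lambda=\hat y-\nu e^0=\nu e-\hat u$. Then $|\lambda_i|\le\nu$, and $\lambda$ is positive in the inequality blocks. Moreover,

$$\lambda_ig_i\le2\mu\quad\text{for all }i,\tag{5.1}$$

because $\lambda_ig_i$ is at most $\hat y_i(g_i+s_i)$ when $g_i\ge0$, and at most $\hat u_is_i$ when $g_i<0$.

Put $\xi=\Pi(x)\lambda$ and $M=\|(1,\xi)\|\ge1$. We may assume that $(1,\xi)/M$ tends to a unit vector $(\alpha,\xi^*)$. This limit satisfies (1.1a) by (4.1), and the conditions on $\lambda_{\mathcal I}$ in (1.1b) by (5.1).

Fix a complementary pair and omit its index $j$. By (2.4),

$$x_1z_1=x_1\lambda_1+x_1x_2\lambda_3=x_2z_2+x_1\lambda_1-x_2\lambda_2 .$$

If $x_1^*>0$, then $x_2^*=0$ and eventually $x_1\lambda_1>0$. So (5.1) gives $x_2z_2-2\mu\le x_1z_1\le4\mu$. Dividing by $M$ and taking limits yields $x_1^*z_1^*=0$, which is trivial if $x_1^*=0$. By symmetry, (1.1) holds. The MPCC-MFCQ forces $\alpha>0$, so $\xi\to\xi^*/\alpha$ and $x^*$ is weakly stationary.

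Now let $\nu\mu\to0$. By part 1 of Theorem 4.1, we may assume that $\nu\to\infty$. For a biactive pair, $\lambda_1=z_1-x_2\lambda_3=o(\nu)$. Hence eventually $\hat u_1\ge\nu/2$, and $s_1\le4\mu/\nu$ by (4.2). The same bound holds for $s_2$.

Put $a_1=x_1+s_1>0$ and $a_2=x_2+s_2>0$. Then $z_1$ and $z_2$ differ by at most $4\mu$ from $\lambda_1+a_2\lambda_3$ and $\lambda_2+a_1\lambda_3$, respectively. By (4.2),

$$(\lambda_1+a_2\lambda_3)(\lambda_2+a_1\lambda_3)\ge\lambda_3(a_1\lambda_1+a_2\lambda_2)\ge-4\nu\mu\to0.$$

The limits of $z_1$ and $z_2$ therefore have a nonnegative product. □

## 6. Discussion

The proof rests on the fact that a residual of size $o(\sqrt\mu)$ in the preconditioned norm is absorbed, up to a vanishing term, by a vanishing relative change in the multipliers. This holds without the bounds (3.1d) and without any bound on $J$ or $\nu$. As in CO, the results assume that Step 1 can always be completed, and they do not assert that limit points exist.

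The condition $\nu^k\mu^k\to0$ holds for the updates implemented by CO, who eventually at most double $\nu$ each time they divide $\mu$ by five. With those updates and Assumptions 4.1 and 4.2, every limit point is infeasible and stationary for $\vartheta$, or C-stationary, or a feasible point where the MPCC-MFCQ fails. Example 5.1 shows that C-stationarity cannot be replaced by strong stationarity in this statement.

## References

M. Anitescu, P. Tseng, and S. J. Wright. Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties. *Mathematical Programming*, 110:337–371, 2007.

S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

Z. Coulibaly and D. Orban. An ℓ₁ elastic interior-point method for mathematical programs with complementarity constraints. Cahier du GERAD G-2009-74, November 2009. Revised September 2011; published in *SIAM Journal on Optimization*, 22(1), 2012.

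A. De Marchi and A. Themelis. A penalty barrier framework for nonconvex constrained optimization. *Journal of Nonsmooth Analysis and Optimization*, 5, 2025. arXiv:2406.09901.

N. I. M. Gould, D. Orban, and Ph. L. Toint. An interior-point ℓ₁-penalty method for nonlinear optimization. Technical Report RAL-TR-2003-022, Rutherford Appleton Laboratory, 2003. Later version: Cahier du GERAD G-2010-38, 2010.

O. Hinder and Y. Ye. Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404, 2018.

X. M. Hu and D. Ralph. Convergence of a penalty method for mathematical programming with complementarity constraints. *Journal of Optimization Theory and Applications*, 123(2):365–390, 2004.

S. Leyffer, G. López-Calva, and J. Nocedal. Interior methods for mathematical programs with complementarity constraints. *SIAM Journal on Optimization*, 17(1):52–77, 2006.

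Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, Philadelphia, 1994.

H. Scheel and S. Scholtes. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. *Mathematics of Operations Research*, 25(1):1–22, 2000.
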